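# The Price of Bounded Learning-Rate Growth in Shuffling Momentum Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex analysis of the Shuffling Momentum Gradient (SMG) algorithm keeps the learning rate fixed during an epoch and lets it grow by at most a factor $\alpha$ between epochs. We show that each of these restrictions alone rules out acceleration by step sizes, however large the steps are. For every momentum parameter $\beta<1$, the worst-case error of the best iterate is $\Omega(1/T)$ after $T$ epochs, and strongly convex problems require $\Omega(L/\mu)$ epochs. For gradient descent, we also determine the price of the growth condition. If $p=\log_2(1+\sqrt2)$ and $1\le\alpha\le T^p$, the optimal rate is $1/(\alpha^{1-1/p}T)$, up to a power of $\log(2\alpha)$. This interpolates between the classical rate $1/T$ and the silver rate $T^{-p}$.

## 1 Introduction

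We study the finite-sum problem
$$\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1n\sum_{i=1}^n f(w;i)\Big\},\tag{1}$$
whose components are convex and $L$-smooth. We write $w_*$ for a solution and $D$ for its distance from the starting point.

**Learning rates in shuffling methods.** Tran, Tran-Dinh and Nguyen [1] analyze the SMG algorithm of [2] on (1). Their theorems constrain the learning rate in three ways:

- All $n$ steps of epoch $t$ have the same size $\eta_t/n$.
- The rates satisfy a growth condition $\eta_t\le\alpha\eta_{t-1}$, which the authors regard as mild.
- The rates are capped at $\mathcal O(1/L)$.

When the components share a minimizer, their bounds give error $\mathcal O(1/T)$. Under $\mu$-strong convexity, they give a constant-factor contraction in $\mathcal O(L/\mu)$ epochs.

**Acceleration by long steps.** Without a cap, gradient descent can be faster. Put
$$\rho:=1+\sqrt2,\qquad p:=\log_2\rho\approx1.2716,\qquad q:=1-1/p\approx0.2136 .$$
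The silver schedules attain error $\mathcal O(T^{-p})$, and contract in $\mathcal O((L/\mu)^{1/p})$ steps under strong convexity [3]. This suggests a question: *if the cap is removed, what do the other two restrictions cost?*

**Contributions.** Theorem 1 shows that each restriction removes the entire gain in the exponent. If $n\ge2$, no choice of epoch learning rates improves on $\Omega(LD^2/(nT))$. If $n=1$, the growth condition forces $\Omega(LD^2/(\alpha T))$. These bounds hold for every fixed $\beta<1$, every data order and every iterate, and they have strongly convex counterparts.

Theorem 2 finds the correct dependence on $\alpha$ for gradient descent. The best possible speed-up is $\alpha^{q}$, up to a power of $\log(2\alpha)$.

**Related work.**

***Step-size acceleration.*** Periodic long steps improve the constant in the $1/T$ rate [6], and recursive schedules improve the exponent [3, 4, 5]. Lower bounds for arbitrary schedules were developed in [7, 8, 9], and Jeong and Hong [10] proved that the silver rate is optimal up to a constant. To our knowledge, their $\Omega(T^{-p})$ was also the best lower bound for uncapped schedules of bounded growth. Tsai et al. [11] give necessary conditions on the long steps of fast anytime schedules.

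We use several ideas from this literature. Selecting long steps and assigning a new coordinate to each follows [7]. We recall chains of one-sided Huber functions from [8], and planar bending and an extremal splitting argument from [9]. Lemmas 3, 4 and 6 are self-contained versions of the last two devices, and Lemma 5 is known [3, 4, 5]. Our additions are the amplification caused by adjacent long steps, a branching construction that tolerates momentum and controls all iterates, and a scale-by-scale bound on truncated step sums.

***Shuffling methods.*** The standard lower bounds [12, 13] assume a constant step size and exploit gradient noise. Ours allow arbitrary epoch learning rates and use no noise. Liu [14] proves an $\mathcal O(LD^2/(nT))$ upper bound for the averaged iterate of Random Reshuffling when the components share a minimizer.

## 2 Shuffling Momentum Gradient Algorithm

> **Algorithm 1 (SMG [2]).** Choose $\tilde w_0$ and set $\tilde m_0=0$. For $t=1,\dots,T$:
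>
> 1. Set $w_0^{(t)}=\tilde w_{t-1}$ and choose a permutation $\pi^{(t)}$ of $[n]$.
> 2. For $i=0,\dots,n-1$, compute $g_i^{(t)}=\nabla f(w_i^{(t)};\pi^{(t)}(i+1))$ and
> $$w_{i+1}^{(t)}=w_i^{(t)}-\frac{\eta_t}{n}\big(\beta\tilde m_{t-1}+(1-\beta)g_i^{(t)}\big).$$
> 3. Set $\tilde w_t=w_n^{(t)}$ and $\tilde m_t=\frac1n\sum_i g_i^{(t)}$.

The rates $\eta_t\ge0$ are fixed in advance and may depend on $T,n,\beta,L,\mu$. The output in [1] is a randomly selected epoch iterate, so a lower bound for all iterates covers it. Gradient descent is the case $n=1$, $\beta=0$.

Our hard instances have $f(\cdot;i)=F$ for all $i$, so the permutations play no role. Put $N:=nT$, number the iterates $x_1=\tilde w_0,\dots,x_{N+1}=\tilde w_T$, and define $h_k:=L\eta_{\lceil k/n\rceil}/(2n)$. Algorithm 1 becomes
$$x_{k+1}=x_k-\frac{2h_k}{L}\sum_{j\le k}\lambda_{kj}\nabla F(x_j),\qquad \lambda_{kj}\ge0,\quad \sum_j\lambda_{kj}\le1,\quad \lambda_{kk}=\theta:=1-\beta .\tag{2}$$

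## 3 Technical Assumptions and Key Bounds

### 3.1 Technical Assumptions

**Assumption 1 (Convexity and smoothness).** Every component is convex with an $L$-Lipschitz gradient, and $F$ has a minimizer.

A standard consequence is that, for all $u,x$,
$$F(u)\ge F(x)+\langle\nabla F(x),u-x\rangle+\frac1{2L}\|\nabla F(u)-\nabla F(x)\|^2 .\tag{3}$$

One condition covers both restrictions on the learning rate.

**Assumption 2 (No isolated spikes).** For some $\alpha\ge1$, we have $h_k\le\alpha\max\{h_{k-1},h_{k+1}\}$ whenever $1<k<N$.

The growth condition implies Assumption 2. If $n\ge2$, the assumption holds with $\alpha=1$ for every schedule, because each step has an equal neighbor.

### 3.2 Basic Notations

We use the gap sums and truncated sums
$$S(s,t):=\sum_{s<k<t}h_k,\qquad M(B):=\sum_{k=1}^N\min\{h_k,B\}.$$
For gradient descent with a given schedule, let
$$\mathcal E:=\sup\frac{F(\tilde w_T)-F(w_*)}{LD^2},$$
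where the supremum is over all dimensions, functions satisfying Assumption 1, minimizers and starting points. The letters $c,C$ denote positive absolute constants that may change between occurrences. We set $A_0:=e^{200}$ and do not optimize constants.

### 3.3 Key Derivations

The first bound says that, under Assumption 2, the part of a step exceeding $\mathcal O(\alpha/\theta^2)$ is of no use.

**Lemma 1.** *Let $0\le\beta<1$, suppose that Assumption 2 holds, and set*
$$B_0:=\frac{1152\,\alpha}{\theta^2},\qquad \mu:=\frac{\theta L}{624\,(N+M(B_0))}.$$
*There are an $L$-smooth, $\mu$-strongly convex function in dimension at most $2N+1$ and a point $x_1\neq w_*$ such that (2) satisfies $\|x_k-w_*\|\ge D/3$ for all $1\le k\le N+1$.*

The second bound limits the truncated sums of any schedule with small error. It does not need Assumption 2.

**Lemma 2.** *Consider gradient descent. If $B\ge A_0$ and $8\mathcal E\,(M(B)+1)<1$, then*
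$$M(B)\le C\,T\,B^{q}(\log B)^C .$$

Both proofs are in Appendix B.

## 4 Theoretical Results

### 4.1 General Case: Main Result and Consequences

**Theorem 1.** *Let $0\le\beta<1$ and $\eta_1,\dots,\eta_T\ge0$. If $n\ge2$, set $\alpha:=1$ and assume nothing more. If $n=1$, assume that $\eta_t\le\alpha\eta_{t-1}$ for $t\ge2$, where $\alpha\ge1$. Put*
$$\mu_0:=\frac{(1-\beta)^3L}{10^6\,\alpha nT}.$$
*There is an instance of (1) with $D>0$ and identical $L$-smooth, $\mu_0$-strongly convex components on which every iterate $w$ of Algorithm 1 satisfies*
$$\|w-w_*\|\ge\frac D3\qquad\text{and}\qquad F(w)-F(w_*)\ge\frac{\mu_0D^2}{18}.$$

*Proof.* Assumption 2 holds in both cases. Since $N+M(B_0)\le1153\,\alpha N/\theta^2$, the modulus in Lemma 1 is at least $\mu_0$. That lemma gives the first inequality, and strong convexity gives the second. ∎

**Corollary 1 (Strongly convex complexity).** *Consider schedules as in Theorem 1. To guarantee, on all $\mu$-strongly convex instances, an iterate at distance less than $D/3$ from $w_*$, Algorithm 1 needs*
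$$T>\frac{(1-\beta)^3}{10^6\,\alpha n}\cdot\frac L\mu$$
*epochs.*

*Proof.* Otherwise $\mu\le\mu_0$, and the instance of Theorem 1 is $\mu$-strongly convex. ∎

For fixed $n,\beta,\alpha$, the two noiseless guarantees of [1] recalled in Section 1 therefore remain optimal in $T$ and $L/\mu$ when the cap is dropped. For $\beta=0$, the dependence on $n$ is also tight on identical components: the rate $\eta_t=n/L$ gives error at most $LD^2/(2nT)$.

**Corollary 2 (When acceleration is possible).** *Fix $n$ and $\beta\in[0,1)$. Schedules for which the last iterate has worst-case error $o(LD^2/T)$ exist if and only if $n=1$. Such schedules cannot satisfy the growth condition with $\alpha$ independent of $T$.*

*Proof.* The negative statements follow from Theorem 1. For $n=1$, an epoch with $\eta_t=0$ sets $\tilde m_t$ to the current gradient. The next epoch is then an exact gradient step. Inserting a zero before each step of the silver schedule [3] gives error $\mathcal O(LD^2T^{-p})$. ∎

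**Remark 1 (The role of $\beta<1$).** At $\beta=1$, inserting zeros reproduces gradient descent for every $n$. The constant in Theorem 1 therefore cannot stay positive at that endpoint.

**Remark 2 (Other methods and schedules).** The proof uses only (2) and Assumption 2. It also covers the exponentially averaged momentum $\lambda_{kj}=(1-\beta)\beta^{k-j}$, and all monotone schedules with $\alpha=1$.

**Remark 3 (A quadratic objective cannot show this).** For gradient descent on a quadratic, the order of the steps does not affect the last iterate. Young's Chebyshev steps [15], sorted in decreasing order, have $\alpha=1$ and contract in $\mathcal O(\sqrt{L/\mu})$ steps.

### 4.2 Gradient Descent Case: Main Result and Consequences

Let $\mathcal E^*(T,\alpha)$ be the infimum of $\mathcal E$ over schedules of length $T$ with $\eta_t\le\alpha\eta_{t-1}$.

**Theorem 2.** *For all $T\ge1$ and $1\le\alpha\le T^p$,*
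$$\frac{c}{\alpha^{q}\,T\,(\log 2\alpha)^{C}}\ \le\ \mathcal E^*(T,\alpha)\ \le\ \frac{3}{\alpha^{q}\,T}.$$
*The lower bound holds for every $\alpha\ge1$ and every schedule satisfying Assumption 2.*

*Proof.* For the lower bound, put $B_1:=\max\{1152\alpha,A_0\}$ and $E:=1/(11232\,\mathcal E)$. Lemma 1 with $\theta=1$ gives $\mathcal E\ge\mu/(18L)$, and hence
$$E\le T+M(B_1).$$
If $E\le T+M(A_0)$, then $E\le(1+A_0)T$ and we are done. Otherwise, by continuity, some $B\in[A_0,B_1]$ satisfies $T+M(B)=E$. For this $B$ we have $8\mathcal E(M(B)+1)<1$. Lemma 2 gives $E\le T+CTB_1^q(\log B_1)^C$, which proves the lower bound.

For the upper bound, take $L=1$ and define the silver blocks
$$\mathbf s_0:=\emptyset,\qquad \mathbf s_{j+1}:=(\mathbf s_j,\ 1+\rho^{j-1},\ \mathbf s_j).$$
The block $\mathbf s_j$ has length $2^j-1$ and sum $\rho^j-1$. For $j\ge1$, its entries lie in $[\sqrt2,\sqrt2\rho^{j-1}]$.

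Choose the largest $j\ge1$ with $\rho^{j-1}\le\alpha$ and $2^j-1\le T$. Since $\alpha\le T^p$, we have $2^j\ge\alpha^{1/p}/2$. Run $K:=\lfloor T/(2^j-1)\rfloor\ge T/2^{j+1}$ copies of $\mathbf s_j$, and fill the remaining steps with copies of $\mathbf s_1=(\sqrt2)$. This schedule satisfies the growth condition.

By Lemma 5, the objective does not increase from one block end to the next, and the distance inequalities telescope. Therefore
$$\mathcal E\le\frac1{2K(\rho^j-1)}\le\frac{2}{T\,(2^j)^{p-1}}\le\frac{2^p}{\alpha^qT}\le\frac{3}{\alpha^qT}.\qquad∎$$

For $\alpha\ge T^p$, the upper bound at $\alpha=T^p$ and the lower bound of [10] give $\mathcal E^*(T,\alpha)=\Theta(T^{-p})$.

**Corollary 3 (Jumps needed for a given rate).** *Let $1<s\le p$. The growth factor $\alpha=T^{(s-1)/q}$ suffices for the rate $\mathcal O(T^{-s})$, and it is necessary up to a power of $\log T$.*

*Proof.* Solve the two bounds of Theorem 2 for $\alpha$. ∎

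In particular, every schedule that attains the silver rate contains a step exceeding both of its neighbors by a factor of at least $T^p/\operatorname{polylog}T$.

## 5 Conclusions

Acceleration by step sizes requires isolated long steps. Holding the rate fixed for an epoch, or bounding its growth, excludes such steps and returns SMG to the $1/T$ rate. For gradient descent, a growth factor $\alpha$ yields a speed-up of $\alpha^{q+o(1)}$.

Three gaps remain. Theorem 2 loses a power of $\log(2\alpha)$. We have not determined the sharp dependence on $\alpha$ and $1-\beta$ when $\beta>0$. Finally, Corollary 1 concerns a constant-factor contraction and does not contain a factor $\log(1/\varepsilon)$.

## Appendix A Technical Lemmas

### A.1 Turning a gradient through a right angle

**Lemma 3.** *Let $0<\zeta\le\varepsilon\le1/10$. There are a convex, $1$-smooth function $\psi\ge0$ on $\mathbb R^2$ and a point $g^*=(\zeta,\nu)$ with $\nu\ge1-2\varepsilon$ such that:*

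1. *$\nabla\psi(g^*)=g^*$.*
2. *$\psi$ and $\nabla\psi$ vanish at $(X,Y)$ whenever $X\le0$ and $\zeta X+Y\le0$.*
3. *For any finite list of nonnegative steps with sum $S$, some gradient descent trajectory with these steps stays in $[0,\infty)^2$ and ends at $g^*$. Its starting point $(X,Y)$ satisfies $X\le(1+\varepsilon)(S+1)$ and $Y\le e^{5/\varepsilon}$.*

*Proof.* Put $o:=(\varepsilon,-\varepsilon)$ and
$$\mathcal K:=\{g:\ \|g-o\|\le1,\ 0\le\zeta g_2\le g_1\},\qquad \psi(P):=\max_{g\in\mathcal K}\Big\{\langle g,P\rangle-\tfrac12\|g\|^2\Big\}.$$
Then $0\in\mathcal K$, and $\nabla\psi$ is the projection onto $\mathcal K$. At a point as in statement 2, every $g\in\mathcal K$ has $g_1X+g_2Y\le g_2(\zeta X+Y)\le0$. This proves statement 2.

Write $\mathbf e(\varphi):=(\cos\varphi,\sin\varphi)$, $\varphi_0:=\arcsin\varepsilon$ and $\varphi_1:=\arccos(\zeta-\varepsilon)$. The arc $o+\mathbf e(\varphi)$, $\varphi\in[\varphi_0,\varphi_1]$, lies in $\mathcal K$, and $\varphi_1-\varphi_0\le\pi/2$. Its endpoints are $g^*:=o+\mathbf e(\varphi_1)$ and the horizontal vector $g^0:=o+\mathbf e(\varphi_0)$. This gives the bound on $\nu$ and statement 1.

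We build the trajectory backward from $g^*$. Suppose the current point is $P'=o+R'\mathbf e(\varphi')$, with $R'\ge1$ and $\varphi'\in[\varphi_0,\varphi_1]$. Let $h$ be the preceding step, and write
$$V:=R'\mathbf e(\varphi')+ho=\|V\|\,\mathbf e(\varphi),\qquad -\pi/4<\varphi\le\varphi' .$$

*Case $\varphi\ge\varphi_0$.* Set $P:=o+R\,\mathbf e(\varphi)$, where $R:=\|V\|+h\in[R',R'+2h]$. Then $\nabla\psi(P)=o+\mathbf e(\varphi)$ and $P-h\nabla\psi(P)=P'$. Taking the cross product of $V$ with $\mathbf e(\varphi)$ gives
$$R'\sin(\varphi'-\varphi)=h\varepsilon(\sin\varphi+\cos\varphi)\ge0.8\,h\varepsilon .$$
Hence $\log(R/R')\le2h/R'\le2.5(\varphi'-\varphi)/\varepsilon$. Summing shows that $R\le e^{5/\varepsilon}$ as long as this case applies.

*Case $\varphi<\varphi_0$.* Set $P:=P'+hg^0$. The normal cone of $\mathcal K$ at $g^0$ contains
$$\mathcal N:=\{z:\ z_1\ge0,\ z_2\le z_1\tan\varphi_0\}.$$
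The vector $P-g^0=V+(h-1)\mathbf e(\varphi_0)$ satisfies the second inequality. It clearly satisfies the first when $h\ge1$. When $h<1$, we have $V_2\ge0$ and $\|V\|\ge1-h$, so $V_1\ge(1-h)\cos\varphi_0$ and the first inequality holds again. Thus $\nabla\psi(P)=g^0$. Since $g^0\in\mathcal N$, all earlier points can be obtained by adding further multiples of $g^0$, which leaves $Y$ unchanged.

Finally, each point is $g^*$ plus a nonnegative combination of elements of $\mathcal K$ with total weight at most $S$. Since $g_1\le1+\varepsilon$ on $\mathcal K$, statement 3 follows. ∎

### A.2 Splitting a list

**Lemma 4.** *Let $0<\chi\le1$ and $p_\chi:=\log_2(1+\sqrt{1+1/\chi})$. Consider a list $a_0,b_1,a_1,\dots,b_m,a_m$ with $a_i>0$ and $b_i\ge0$. For $J\subseteq[m]$, deleting the entries $b_j$, $j\in J$, splits the list into pieces. Define*
$$U(J):=\frac{\text{product of the sums of the pieces}}{\prod_{j\in J}\chi b_j}\in(0,\infty].$$
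*Then $\min_JU(J)\le\big(\sum_ia_i^{1/p_\chi}\big)^{p_\chi}$.*

*Proof.* Write $r:=p_\chi>1$. We first show that
$$(\chi+\xi^r)(\chi+(1-\xi)^r)\le\chi(\chi+1)\qquad(0\le\xi\le1).\tag{4}$$
Equality holds at $\xi=0$ and $\xi=1/2$. On $(0,1/2]$, the derivative of the left side has the sign of
$$\chi(1-\xi)^{1-r}-\chi\xi^{1-r}+1-2\xi .$$
This function is concave and vanishes at $1/2$. So the left side of (4) first decreases and then increases on $[0,1/2]$, and (4) follows by symmetry.

We now use induction on $m$, the case $m=0$ being trivial. Fix the $a_i$ and let $V(b):=\min_JU(J)$. This function is continuous. Splitting at $j$ and applying the induction hypothesis gives $V(b)=\mathcal O(1/b_j)$, uniformly in the other entries. We may therefore assume that $b$ maximizes $V$. Call $J$ *tight* if $U(J)=V(b)$.

Adding $j$ to $J$ multiplies $U$ by $xy/(\chi b_j(x+y+b_j))$, where $x,y$ are the sums of the two new pieces. This factor is strictly increasing in $x$ and $y$, and neither increases when $J$ is enlarged. Consequently, for sets with finite $U$,
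$$U(J\cup J')\,U(J\cap J')\le U(J)\,U(J'),$$
with strict inequality if $J,J'$ are disjoint and nonempty. Thus the intersection of two nonempty tight sets is nonempty and tight.

A nonempty tight set exists, since otherwise a small increase of $b_1$ would increase $V$. Let $I$ be the smallest one. The empty set is also tight, since otherwise a small decrease of some $b_j$, $j\in I$, would increase $V$.

Suppose $I$ contains distinct $i,j$, with $b_i\ge b_j$. Replace $(b_i,b_j)$ by $(b_ie^{\tau},b_je^{-\tau-\tau^3})$ for small $\tau>0$. The sum increases and the product decreases, so every tight value increases. This contradicts maximality. Hence $I=\{j\}$ for some $j$, and
$$V=x+y+b_j=\frac{xy}{\chi b_j},$$
where $x,y$ are the sums on the two sides of $b_j$.

These equalities give $(\chi+x/V)(\chi+y/V)=\chi(\chi+1)$. By (4), $V^{1/r}\le x^{1/r}+y^{1/r}$. Since $\{j\}$ is tight, $x$ and $y$ are the minimum values of $U$ for the two sublists. The induction hypothesis completes the proof. ∎

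### A.3 Silver blocks

**Lemma 5 (cf. [3, 4, 5]).** *Let $L=1$ and $j\ge1$. If gradient descent with steps $\mathbf s_j$ maps $x$ to $z$, then $F(z)\le F(x)$ and*
$$2(\rho^j-1)(F(z)-F(w_*))\le\|x-w_*\|^2-\|z-w_*\|^2 .$$

*Proof.* Let $H:=\rho^j-1$. Let $\eta_i,F_i,g_i$ be the step, value and gradient at the $i$th query of the block, and write $g_u:=\nabla F(u)$. We prove, for all $j\ge0$, that
$$\sum_i\eta_i\big(2(F_i-F(z))-(\eta_i-1)\|g_i\|^2\big)\ge H(H+1)\|g_z\|^2.\tag{5}$$
Expanding the squared distance to an arbitrary point $u$ at each step and using (3), we see that (5) implies
$$2H(F(z)-F(u))+H(H+1)\|g_z\|^2+H\|g_u\|^2\le\|x-u\|^2-\|z-u\|^2+2\langle g_u,x-z\rangle.\tag{6}$$
For $j\ge1$ we have $H\ge1$, and the choices $u=x$ and $u=w_*$ give the lemma.

Inequality (5) is trivial for $j=0$. Assume it for $j$, and run $\mathbf s_{j+1}$, ending at $z$. Put $X:=\rho^j$ and $\tau:=1/\rho$. Let $y$ be the point at which the middle step $b=1+\tau X$ is taken, and define $\omega$ and $\Delta$ by
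$$X\omega=y-bg_y-z+g_z,\qquad X\Delta=F(y)-F(z)-\tfrac12\|g_y\|^2+\tfrac12\|g_z\|^2 .$$
Apply (6) to the second copy of $\mathbf s_j$. The choice $u=z$ gives $\|\omega\|\ge\|g_z\|$. The choice $u=y$, added to twice (3) for $(u,x)=(y,z)$, gives
$$2\Delta\ge\|g_z\|^2+\|\omega\|^2+2\tau\langle g_y,\omega\rangle .$$
Inequality (3) for $(u,x)=(z,y)$ gives $\Delta\le\tau\|g_y\|^2+\langle g_y,\omega\rangle$. Together, these yield
$$(1-\tau)\Delta\ge\|g_z\|^2-\tau^2\|g_y\|^2 .$$

By (5) for both copies, the left side of (5) for $\mathbf s_{j+1}$ is at least
$$(1-\tau^2)X^2\|g_y\|^2+(X^2-\rho X)\|g_z\|^2+2(1+\tau)X^2\Delta .$$
Since $1-\tau^2=2\tau$ and $(1+\tau)/(1-\tau)=\rho$, this is at least $\rho X(\rho X-1)\|g_z\|^2$. ∎

## Appendix B Proofs of Lemmas 1 and 2

By rescaling $F$, we take $L=2$ throughout this appendix.

### B.1 Proof of Lemma 1: Adjacent long steps

A *chain* from $s$ to $t\le N$ is a sequence $s=t_0<t_1<\dots<t_m=t$ with $m\ge1$. Its *gain* is
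$$\prod_{i=1}^m\frac{\theta h_{t_i}}{12\,(S(t_{i-1},t_i)+1)} .$$
Set $s_0:=0$. Given $s_j$, let $s_{j+1}$ be the first index reached from $s_j$ by a chain of gain at least $1$. If there is none, set $s_{j+1}:=N+1$ and stop.

**Step 1: Each stage has a small step sum.** We claim that
$$S(s_j,s_{j+1})+1\le\Lambda:=\frac{26\,(N+M(B_0))}{\theta}.\tag{7}$$
Let $W:=\{k:s_j<k<s_{j+1}\}$, which we may assume is nonempty. Every chain from $s_j$ that ends in $W$ has gain less than $1$. Put
$$Q:=|W|+\sum_{k\in W\setminus\{\max W\}}h_k .$$
Chains with one link show that the first step in $W$ is less than $12/\theta\le B_0$, and the last is less than $12Q/\theta$.

Let $n_u$ count the remaining indices $k\in W$ with $h_k>u$. By Assumption 2, each belongs to an adjacent pair in $W$ whose product is at least $u^2/\alpha$. There are at least $n_u/2$ such pairs. Sorting them by parity, we can select $m\ge n_u/4$ disjoint ones.

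If $m\ge1$, consider the chain through both indices of every selected pair. The second link of each pair has an empty gap. By the AM–GM inequality, the gain is at least
$$\Big(\frac{\theta^2u^2m}{144\,\alpha Q}\Big)^m .$$
This is less than $1$, so $n_u\le576\,\alpha Q/(\theta u)^2$. It follows that
$$Q\le N+M(B_0)+\int_{B_0}^\infty n_u\,du\le N+M(B_0)+\frac Q2 .$$
Since $S(s_j,s_{j+1})+1\le13Q/\theta$, we obtain (7). Note that $\mu=1/(12\Lambda)$.

**Step 2: A forest of coordinates.** Each node $v$ has a time interval $(\sigma_v,\tau_v]$ and an amplitude $r_v$. For stage $j$, create the following nodes.

- Create a *leaf* with interval $(s_j,s_{j+1}]$ and amplitude $1$.
- If $s_{j+1}\le N$, choose a chain from $s_j$ to $s_{j+1}$ that has gain at least $1$ and as few links as possible. Create a path with one node for each link $(t_{i-1},t_i]$. The amplitude of this node is the gain of the first $i-1$ links, which is $1$ for $i=1$.

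The leaf and the first path node are roots if $j=0$. Otherwise they are the children of the last path node of stage $j-1$. There are at most $2N+1$ nodes, and each has at most two children.

Put $S_v:=S(\sigma_v,\tau_v)$ and $\delta_v:=r_v/(6(S_v+1))$. Then
$$r_v\le1,\qquad \delta_v\ge2\mu,\qquad r_{v'}\le\tfrac12\theta h_{\tau_v}\delta_v\quad\text{for each child }v'\text{ of }v.\tag{8}$$
The first inequality follows from the minimality of $s_{j+1}$, and the third from the definition of gain. For leaves and first path nodes, the second follows from (7). If a later path node had $\delta_v<1/(6\Lambda)$, we could merge its link with all preceding links. By (7), this would give a shorter chain with larger gain, a contradiction.

For a node $v$ with children, define $y^v_k:=0$ for $k\le\sigma_v+1$ and
$$y^v_{k+1}:=y^v_k+h_k\sum_{\sigma_v<i\le k}\lambda_{ki}(\delta_v-\mu y^v_i)\qquad(\sigma_v<k\le\tau_v).$$
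By induction and (8), $0\le y^v_k\le S_v\delta_v\le1$ for $k\le\tau_v$, and each bracket lies in $[\delta_v/2,\delta_v]$. In particular, the sequence is nondecreasing. Give each child $v'$ the threshold $\ell_{v'}:=y^v_{\tau_v}\in[0,1]$. Since $\lambda_{kk}=\theta$, (8) gives
$$y^v_{\tau_v+1}\ge\ell_{v'}+r_{v'}.\tag{9}$$
Roots have threshold $0$.

**Step 3: The hard function.** Use one coordinate $x[v]$ for each node. Let $\phi_v(0)=0$ and $\phi_v'(z)=\min\{\delta_v,\max\{z,0\}/6\}$, and define
$$F(x):=\frac\mu2\|x\|^2+\sum_v\phi_v\Big(x[v]-\sum_{v'\text{ child of }v}x[v']-\ell_v\Big).$$
Each term of the sum involves at most three coordinates, and each coordinate occurs in at most two terms. The sum is therefore $1$-smooth. Thus $F$ is $2$-smooth and $\mu$-strongly convex, with minimizer $0$.

Let $x_1$ equal $1$ on the roots and $0$ elsewhere, so that $D\le\sqrt2$. Write $\gamma_v(x)\in[0,\delta_v]$ for $\phi_v'$ evaluated at its argument. Then
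$$\partial_vF(x)=\mu x[v]+\gamma_v(x)-\gamma_{\mathrm{parent}(v)}(x),$$
with the last term absent for roots.

**Step 4: The trajectory.** We prove by induction on $k$ that $\gamma_v(x_k)=0$ for $k\le\sigma_v$, and that
$$\gamma_v(x_k)=\delta_v,\qquad x_k[v]\ge\ell_v+r_v-2S_v\delta_v\qquad\text{for }\sigma_v<k\le\tau_v.\tag{10}$$
Nothing is claimed about $v$ after time $\tau_v$.

Assume these statements before time $k$. By (2), each child $v'$ of any node $v$ satisfies $x_i[v']=y_i^v$ for $i\le\min\{k,\tau_v+1\}$.

If $k\le\sigma_v$, then $x_k[v]\le\ell_v$ and the coordinates of the children of $v$ are zero. Hence $\gamma_v(x_k)=0$.

If $\sigma_v<k\le\tau_v$, let $X:=\max_{i\le k}x_i[v]$. By (9), or by the initialization for roots, $X\ge\ell_v+r_v$, and the maximum is attained after time $\sigma_v$. Also, $\partial_vF(x_i)\le\mu X+\delta_v$ for all $i\le k$. Using (2), $\mu S_v\le1$ and $\mu(\ell_v+r_v)\le\delta_v$, we get
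$$x_k[v]\ge X-S_v(\mu X+\delta_v)\ge\ell_v+r_v-2S_v\delta_v .$$
Each child coordinate is at most $S_v\delta_v$. So the argument of $\phi_v$ is at least $r_v-4S_v\delta_v\ge6\delta_v$, which proves (10).

Every $k\in\{1,\dots,N+1\}$ lies in the interval of some leaf. For that leaf, (10) gives $\|x_k\|\ge x_k[v]\ge2/3\ge D/3$. ∎

### B.2 Proof of Lemma 2: Truncated step sums

The preceding construction loses a constant factor per link. To identify the exponent $q$, we need links that lose almost nothing.

**Lemma 6.** *Consider gradient descent. Let $A\ge A_0$ and $\chi:=1-80/\log A$. Let $0=t_0<t_1<\dots<t_m<t_{m+1}=N+1$ satisfy $h_{t_i}\ge A$ for $1\le i\le m$, and put $S_i:=S(t_{i-1},t_i)$. Then*
$$\mathcal E\ge\frac{G^2}{8(S_{m+1}+1)},\qquad G:=\prod_{i=1}^m\frac{\chi\min\{h_{t_i},A^{5/4}\}}{S_i+A}.$$

*Proof.* Apply Lemma 3 with $\varepsilon=20/\log A$ and $\zeta=A^{-1/2}$. Let $(X_i,Y_i)$ be the starting point it provides for the steps strictly between $t_{i-1}$ and $t_i$. Then $Y_i\le A^{1/4}$.

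Put $b_i:=h_{t_i}$ and $Z_i:=A^{3/4}+\zeta b_i$. Starting from $r_1=1$ and $\ell_1=0$, define
$$\delta_i:=\frac{r_i}{X_i+Z_i},\qquad a_i:=\ell_i+\delta_iZ_i,\qquad \ell_{i+1}:=\delta_iY_i,\qquad r_{i+1}:=(b_i-1)\nu\delta_i .$$
Let $\delta:=r_{m+1}/(2S_{m+1}+2)$, $\phi(0)=0$ and $\phi'(z)=\min\{\delta,\max\{z,0\}\}$. Set
$$F(x):=\sum_{i=1}^m\delta_i^2\,\psi\Big(\frac{x[i]-a_i}{\delta_i},\frac{\ell_{i+1}-x[i+1]}{\delta_i}\Big)+\phi(x[m+1]-\ell_{m+1}).$$
This function is convex. It is $2$-smooth because each coordinate occurs in at most two $1$-smooth terms. By statement 2 of Lemma 3, term $i\le m$ and its gradient vanish in either of two situations:

- (a) $x[i]\le\ell_i$ and $x[i+1]=0$;
- (b) $x[i]\le a_i$ and $x[i+1]\ge\ell_{i+1}$.

In particular, $0$ is a minimizer and $F(0)=0$. Start at $x_1=(1,0,\dots,0)$.

We show by induction on $i$ that the iterate at time $t_{i-1}+1$ satisfies
$$x[j]\in[\ell_j,a_j]\ \ (j<i),\qquad x[i]=\ell_i+r_i,\qquad x[j]=0\ \ (j>i).$$
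Given this for some $i\le m$, the argument of term $i$ is $(X_i,Y_i)$. Along the trajectory of Lemma 3, we have $x[i]\ge a_i$ and $x[i+1]\le\ell_{i+1}$, so all other terms have zero gradient. The argument therefore reaches $g^*$ at time $t_i$, and the step $b_i$ sends it to $(1-b_i)g^*$. This gives
$$x[i]=a_i-(b_i-1)\zeta\delta_i\in[\ell_i,a_i],\qquad x[i+1]=\ell_{i+1}+r_{i+1},$$
which completes the induction.

After time $t_m$, only $\phi$ is active, with constant slope $\delta$. Hence
$$F(x_{N+1})\ge\frac{r_{m+1}^2}{4(S_{m+1}+1)}.$$
Finally, $r_{i+1}/r_i=(b_i-1)\nu/(X_i+A^{3/4}+\zeta b_i)$ is increasing in $b_i$. With $b:=\min\{b_i,A^{5/4}\}\ge A$, we obtain
$$\frac{r_{i+1}}{r_i}\ge\frac{(1-\varepsilon)(1-2\varepsilon)\,b}{(1+\varepsilon)(S_i+1+2A^{3/4})}\ge\frac{\chi b}{S_i+A}.$$
Thus $r_{m+1}\ge G$. Dividing by $LD^2=2$ proves the lemma. ∎

*Proof of Lemma 2.* Let $A_0\le A\le u\le\min\{B,A^{5/4}\}$, and let $m(u)$ be the number of steps larger than $u$. We claim that
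$$m(u)\le C\,\frac{M(A)}{A}\Big(\frac Au\Big)^{1/p}.\tag{11}$$

Assume $m:=m(u)\ge1$. Cut the schedule after each step larger than $u$. This produces $m$ stretches and a final remainder. Let $M_j$ be the sum of $\min\{h_k,A\}$ over stretch $j$, including its terminal step. Then $\sum_jM_j\le M(A)$.

In stretch $j$, let $b_1,b_2,\dots$ be the steps with sizes in $[A,u]$. These separate the steps smaller than $A$ into possibly empty runs. Let $a_0,a_1,\dots$ be the sums of these runs, each increased by $A$. Then $a_i\ge A$ and $\sum_ia_i=M_j$. With $\chi$ as in Lemma 6, Lemma 4 provides a set $J_j$ such that
$$U(J_j)\le\Big(\sum_ia_i^{1/p_\chi}\Big)^{p_\chi}\le A\Big(\frac{M_j}{A}\Big)^{p_\chi}.$$

Apply Lemma 6 to the steps selected by the sets $J_j$, together with all terminal steps. The sum of each piece in Lemma 4 is at least $A$ plus the corresponding gap sum. By the AM–GM inequality,
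$$G\ge\prod_{j=1}^m\frac{\chi u}{U(J_j)}\ge\Big[\frac{\chi u}{A}\Big(\frac{mA}{M(A)}\Big)^{p_\chi}\Big]^m .$$
The final remainder has sum at most $M(B)$, so the hypothesis $8\mathcal E(M(B)+1)<1$ forces $G<1$. Therefore
$$m\le\frac{M(A)}A\Big(\frac A{\chi u}\Big)^{1/p_\chi}.$$
We have $\chi\ge0.6$, $0\le1/p-1/p_\chi\le C/\log A$ and $u/A\le A^{1/4}$. These facts give (11).

For $A\le A'\le\min\{B,A^{5/4}\}$, integrating (11) yields
$$M(A')=M(A)+\int_A^{A'}m(u)\,du\le C\,M(A)\Big(\frac{A'}{A}\Big)^{q}.$$
Start from $M(A_0)\le TA_0$, and repeatedly replace $A$ by $\min\{B,A^{5/4}\}$. We reach $B$ in $\mathcal O(\log\log B)$ rounds, and each round multiplies $M(A)/A^q$ by at most an absolute constant. Hence $M(B)\le CTB^q(\log B)^C$. ∎
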